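# ONE PREDICTED NUMBER AND ONE SPARE SLOT PER MACHINE FOR ONLINE CLASS CONSTRAINT SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online class constraint scheduling, jobs arrive one by one and are assigned to $m$ machines, each of which can serve $k$ classes. Without further information, the best competitive ratio for the makespan is $m$ [Epstein, Lassota, Levin, Maack, Rohwedder STACS'22]. Predicting the size of every class gives $2+\epsilon$, plus a term linear in the error [Guyot, Lassota ICLR'25].

We ask how far *spare* class slots can replace these predictions. With one spare slot per machine and a prediction of only the total processing time, a randomized algorithm is constant competitive, and its ratio grows almost logarithmically in the multiplicative error. With $O(\epsilon^{-4})$ spare slots per machine, the constant becomes $2+\epsilon$, and 2 is optimal. A deterministic algorithm needs a constant fraction of all slots to be spare. More generally, whenever fewer than half of the slots are spare, we determine up to a constant factor all achievable dependencies of the ratio on the error.

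## 1 INTRODUCTION

Class constraints extend the online makespan problem of Graham (1966) to machines that must store data for the jobs they run. There are $m\ge2$ identical machines with $k$ *class slots* each. Job $j$ has a size (processing time) $p_j\ge0$ and a class $c_j$, and is assigned irrevocably on arrival. No machine may receive jobs of more than $k$ classes, and the maximum load is to be minimized. We write $OPT$ for the offline optimum, $P$ for the total size, $p_{\max}$ for the largest job size, and $w_c$ for the total size of class $c$.

Guyot & Lassota (2025) look for the smallest predictions that make this problem manageable. They show that the number $C$ of classes has to be known. Their smallest model predicts all $C$ class sizes and yields the ratio $2+\epsilon+\ell/OPT$, where $\ell$ is the $L_1$ error.

An algorithm that knows $C$ also knows that
$$s=mk-C$$
slots are *spare*: it can spend them without risking feasibility. The algorithm of Guyot and Lassota fixes the use of all slots before the first job arrives. One could instead hold the spare slots back and give them to classes that turn out to cause trouble. How much prediction does this save?

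### PREDICTION MODEL

The number $C\le mk$ is known. Randomized algorithms face an oblivious adversary. They must be feasible with probability one and are charged their expected makespan. We predict a single number, the lower bound on $OPT$ used offline by Jansen et al. (2020).

**Definition 1.** *The scale $\lambda$ of a job set with $P>0$ is the least $T>0$ such that*
$$P\le mT\qquad\text{and}\qquad\sum_{c:\,w_c>0}\big(\lceil w_c/T\rceil-1\big)\le s .$$

For $s\ge m$, the scale is just $P/m$ (Lemma 3), so the total size is all that is predicted. We choose the unit of time so that the predicted scale is 1. The *error* is then $\eta=\max\{\lambda,1/\lambda\}$.

**Definition 2.** *An algorithm has profile $f:\mathbb Z\to[1,\infty)$ if, for every $h$, its expected makespan is at most $f(h)\cdot OPT$ on all instances with $2^{h-1}\le\lambda\le2^h$.*

A profile records consistency and robustness together. Let $L(x)$ be the least positive integer $R$ with $R^R\ge x$, so that $L(x)=\Theta(\log x/\log\log x)$ for large $x$. Put
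$$\sigma=\min\{m,s+1\},\qquad B=\min\{k,\,L(m/\sigma)\}.$$
Thus $\sigma$ is the largest number of machines that one class can use. Hidden constants are absolute unless stated otherwise. Logarithms are binary, and in asymptotic bounds they are read as at least 1.

### OUR CONTRIBUTION

Our main result is a characterization (Theorems 2, 6 and 7). For $s<C$, and up to multiplying $f$ by a constant, a profile $f$ is achievable if and only if
$$f(h)\ge B\ \text{ for all }h\qquad\text{and}\qquad\sum_{h\in\mathbb Z}\left\lfloor\frac{\sigma}{f(h)}\right\rfloor\le s .$$
The algorithm works for every $s$. We further show the following.

- With a correct prediction, the optimal randomized ratio is $\Theta(B)$. This is constant as soon as $s=\Omega(m)$, however large $k$ is (Corollary 8).
- With a correct prediction, every deterministic algorithm has ratio $\Omega(\min\{m,k,mk/(s+1)\})$ (Theorem 1).
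- With $O(\epsilon^{-4})$ spare slots per machine, one algorithm has ratio $2+\epsilon$ for $\eta\le2$ and ratio $O(\log\eta\,(\log\log\eta)^2)$ in general (Theorem 9). Neither a constant below 2 nor $O(\log\eta\log\log\eta)$ is possible (Corollary 11).

To compare with class size predictions, add them up and discard everything else. If $\ell\le P/2$, then $\eta\le2$ and our ratio is still $2+\epsilon$, whereas $\ell/OPT$ can already be $m/2$. On the other hand, the algorithm of Guyot and Lassota is deterministic and needs no spare slots. Section 2 shows that neither feature can be kept with our prediction.

The main tool is a filter that assigns classes to random machines and evicts few of them. Evicting all classes above a size threshold and applying a Chernoff bound to the rest would cost about $m\log m$ slots. The filter instead gives each range of class sizes its own tolerance, and raises the tolerances as its budget runs out.

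### FURTHER RELATED WORK

Epstein et al. (2022) prove the lower bound $m$ and give a constant competitive algorithm for the case of one job per class. Like them, we balance size ranges separately and sum the deviations geometrically. Without class constraints, knowing $P$ gives the optimal deterministic ratio of about 1.585 (Albers & Hellwig, 2012; Kellerer et al., 2015).

The function $L$ is familiar from balls into bins (Raab & Steger, 1998). Random placement with special treatment of a few items is also well established. Fan et al. (2011) balance $m$ servers by caching the $O(m\log m)$ most popular keys, and Nasir et al. (2016) split frequent keys in data streams. Arbitman et al. (2010) and Mirrokni et al. (2018) redirect unit-size items from overfull bins. In our setting, classes grow adversarially, assigned load cannot be moved, and the number of exceptions is a hard constraint.

Our phases use standard doubling. The summation condition resembles the use of Kraft's inequality in unbounded search (Bentley & Yao, 1976).

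### STRUCTURE OF THIS DOCUMENT

Section 2 explains why randomization and spare slots are needed. Section 3 proves the characterization. Section 4 obtains the optimal constant for total size predictions.

## 2 RANDOMIZATION AND SPARE SLOTS ARE ESSENTIAL

All our lower bounds begin with the same *opening*: one job of size zero from each class. Afterwards, each class lies on one machine and exactly $s$ slots are empty. Hence at most $s$ classes can ever use a second machine.

**Theorem 1.** *Even with a correct prediction, no deterministic algorithm has a competitive ratio below $\frac1{16}\min\{m,k,mk/(s+1)\}$.*

*Proof.* We may assume $s+1\le mk/4$, as the claim is trivial otherwise. Let $q=\lceil4(s+1)/k\rceil\le m$ and $n=\lceil qk/2\rceil$, so that $2(s+1)\le n\le2(s+1)+k$. Since $C\ge mk/2$, the $q$ machines holding the most classes after the opening hold at least $n$ classes together. Send one unit job for each of $n$ such classes. The scale does not depend on which classes these are, so it can be announced in advance.

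At least $n-s\ge n/2$ unit jobs stay on the $q$ machines, which gives a makespan of at least $k/4$. Meanwhile,
$$OPT=\lceil n/m\rceil\le k\left(\frac{2(s+1)}{mk}+\frac1m+\frac1k\right).\qquad\square$$

**Theorem 2.** *For every prescribed value of the scale, every randomized algorithm has competitive ratio $\Omega(B)$ on the instances of that scale.*

*Proof.* By rescaling, consider $\lambda=1$. Let $R\le k$ be the largest positive integer with $48(4R)^R\le m/\sigma$. If there is none, or if $k=1$, then $B=O(1)$. Otherwise $R=\Omega(B)$, $\sigma=s+1\le m/2$ and $C\ge m$.

Mark each class independently with probability $1/(4k)$. Extend or truncate the marked set to exactly $m$ classes, and send one unit job for each of these after the opening. Then $\lambda=OPT=1$. By Markov's inequality, truncation occurs with probability at most $1/4$.

Fix the random bits of the algorithm. After the opening, at least $m-s\ge m/2$ machines hold $k$ classes. Each of them independently holds at least $R$ marked classes with probability at least
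$$\binom kR(4k)^{-R}\Big(1-\frac1{4k}\Big)^k\ge\frac34(4R)^{-R}.$$
The number of such machines has mean $\mu\ge18(s+1)$ and variance at most $\mu$. By Chebyshev's inequality, it is at most $s$ with probability at most $4/\mu<1/4$.

Thus, with probability at least $1/2$, more than $s$ machines hold at least $R$ chosen classes each. One of these machines receives all unit jobs of its classes. The expected makespan is therefore at least $R/2$, and by averaging this holds for some fixed instance. $\square$

## 3 SCALE PREDICTION

We begin with some properties of the scale.

**Lemma 3.** *The scale does not decrease when jobs are added. Moreover:*

1. *$\lambda\le OPT$;*
2. *$\max_c w_c/\sigma\le\lambda\le P/\sigma$, and hence $\lambda=P/m$ if $\sigma=m$;*
3. *for $T\ge\lambda$, the classes larger than $T$ have total size at most $2\sigma T$.*

*Proof.* Monotonicity is immediate. In an optimal schedule, class $c$ occupies at least $\max\{1,\lceil w_c/OPT\rceil\}$ slots, which gives the first claim.

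Definition 1 implies $w_c\le m\lambda$ and $w_c\le(s+1)\lambda$. For $T=P/\sigma$, the sum in Definition 1 is less than $\sigma\le s+1$. This gives the second claim.

Finally, $w_c>T$ implies $w_c\le2T(\lceil w_c/T\rceil-1)$. So the classes larger than $T$ have total size at most $\min\{2sT,mT\}$. $\square$

**Spare Slot Algorithm** The algorithm consists of three steps.

1. Give each class a random *home* machine.
2. Use filters to decide whether an arriving job goes home or becomes a *guest*.
3. Collect guests of the same class into bundles, and give each bundle a spare slot.

We first describe the steps with general parameters.

**First step** Reserve $C$ home slots, with $\lfloor C/m\rfloor$ or $\lceil C/m\rceil$ on each machine. The $s$ spare slots are then also spread evenly. A new class takes a uniformly random unused home slot, so the classes are matched to the home slots uniformly at random. Jobs of size zero go home and are ignored from now on. The *home load* of a machine is the total size of the jobs sent home to it.

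We use the following form of Bennett's inequality.

**Lemma 4.** *Let $Y$ be the sum of a fixed number of values sampled without replacement from a finite multiset in $[0,a]$. If $\mathbb EY\le M$ and $d>0$, then $\Pr[Y\ge\mathbb EY+d]\le(1+d/M)^{-d/(2a)}$.*

*Proof.* Passing to sampling with replacement does not decrease the expectation of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4). Hence, for $\theta>0$,
$$\mathbb Ee^{\theta(Y-\mathbb EY)}\le\exp\Big(\frac Ma\big(e^{\theta a}-1-\theta a\big)\Big).$$
Put $x=d/M$ and $\theta a=\ln(1+x)$. Now apply Markov's inequality and $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$. $\square$

**Second step** The *height* of a job in a sequence is the total size of its class in that sequence, up to and including the job. A *filter* has positive parameters $\tau,M,\delta$ and an integer budget $b\ge0$. Its input is a job sequence that does not depend on the homes, has all heights at most $\tau$, and has total size $V\le mM$.

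A job has *level* $v\ge0$ if its height lies in $(8^{-v-1}\tau,8^{-v}\tau]$. For a job $j$ of level $v$, consider all level-$v$ jobs up to and including $j$, wherever they were placed. Let $A_j$ be their total size divided by $m$. Let $X_j$ be the total size of those with the same home machine as $j$. For an integer $u\ge0$, call $j$ *$u$-bad* if
$$X_j>A_j+3\cdot2^{u-v}\delta .$$
This property depends only on the input and the homes.

The filter starts in stage $u=0$ and may *evict* $\lfloor b/2^{u+1}\rfloor$ classes in stage $u$. A job whose class has already been evicted becomes a guest. Any other job $j$ is treated as follows.

1. While $j$ is $u$-bad and stage $u$ has no evictions left, increase $u$ by one.
2. If $j$ is still $u$-bad, evict its class and make $j$ a guest. Otherwise send $j$ home.

**Lemma 5.** *The filter evicts at most $b$ classes. If $\delta\ge\tau$ and*
$$\Big(1+\frac\delta M\Big)^{\delta/(2\tau)}\ \ge\ 32\max\Big\{1,\ \frac{mM\lceil M/\delta\rceil}{\tau(b+1)}\Big\},\tag{1}$$
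*then the maximum home load it creates has expectation at most $V/m+13\delta$.*

*Proof.* The allowances of the stages sum to at most $b$. Let $U$ be the final stage. The last level-$v$ job sent home to a given machine is not $U$-bad. Summing over the levels shows that every home load is at most $V/m+6\cdot2^U\delta$. It remains to bound $\mathbb E2^U$.

Let $\rho\le1/32$ be the reciprocal of the left side of (1). Fix $u$, $v$ and a class $c$, and put $a=8^{-v}\tau$ and $d=2^{u-v}\delta\ge a$. The level-$v$ jobs of any one class have total size at most $a$.

Condition on the home slot of $c$. The other classes with the same home machine form a uniform sample of at most $\lceil C/m\rceil-1\le(C-1)/m$ of the remaining $C-1$ classes. Among the first $t$ jobs, let $Y(t)$ be the total size of the level-$v$ jobs of the sampled classes. Let $A(t)$ be the total size of all level-$v$ jobs among them, divided by $m$. Both functions are nondecreasing, $A$ is deterministic, and $\mathbb EY(t)\le A(t)\le M$.

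For $q=1,\dots,\lceil M/d\rceil$, let $t_q$ be the last $t\ge 0$ with $A(t)\le qd$. Suppose that the $j$th job has class $c$ and level $v$ and is $u$-bad. With $q=\lceil A(j)/d\rceil$, we obtain
$$Y(t_q)\ge Y(j)\ge X_j-a>A(j)+2d>(q+1)d\ge\mathbb EY(t_q)+d .$$
By concavity, $1+d/M\ge(1+\delta/M)^{2^{-v}}$. Also, $d/(2a)=2^u4^v\delta/(2\tau)$. By Lemma 4 and a union bound over $q$, class $c$ has such a job with probability at most
$$\lceil M/d\rceil\,\rho^{2^{u+v}}\le2^v\lceil M/\delta\rceil\,\rho\,32^{-u-v}.$$
At most $8^{v+1}mM/\tau$ classes have a job of level $v$. By (1), the number $N_u$ of classes with a $u$-bad job therefore satisfies
$$\mathbb EN_u\le16\,\frac{mM}\tau\lceil M/\delta\rceil\,\rho\,32^{-u}\le\frac{b+1}2\,32^{-u}.$$

If $U>u$, then $N_u$ counts the classes evicted in stage $u$ and the further class that ended this stage. In that case $N_u\ge\lfloor b/2^{u+1}\rfloor+1\ge(b+1)/2^{u+1}$. Markov's inequality gives $\Pr[U>u]\le16^{-u}$, and thus
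$$\mathbb E2^U=1+\sum_{u\ge0}2^u\Pr[U>u]\le\frac{15}7<\frac{13}6.\qquad\square$$

**Third step** Guests are *bundled with capacity $\gamma$* as follows. A guest larger than $\gamma/2$ forms a closed bundle by itself. Any other guest joins the open bundle of its class, provided that there is one and its size stays at most $\gamma$. Otherwise that bundle, if any, is closed and the guest opens a new one. Each bundle receives its own spare slot when it is created.

The *weight* of a bundle is $\gamma$ while it is open, and its actual size once it is closed. The weight of a machine is the total weight of its bundles, which bounds its guest load. The rule has two immediate properties.

- Bundle weights never increase and lie in $(\gamma/2,\max\{\gamma,p_{\max}\}]$.
- A class with guests of total size $w$ has at most $1+2w/\gamma$ bundles, of total weight at most $w+\gamma$.

We now choose the parameters.

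**Theorem 6.** *Let $f:\mathbb Z\to[1,\infty)$ satisfy $\sum_h\lfloor\sigma/f(h)\rfloor\le s$. There is a randomized algorithm whose expected makespan is at most $p_{\max}+O(2^h(B+f(h)))$ whenever $\lambda\le2^h$. In particular, it has profile $O(B+f)$.*

*Proof.* Capping $f$ at $\sigma+1$ does not change the sum, so assume $f\le\sigma+1$. Put $g(h)=2^h(B+f(h))$.

*Phases.* For $z\in\mathbb Z$, let $h_z$ be the largest $h$ with $g(h)\le2^z$. The sequence $(h_z)$ is nondecreasing and unbounded in both directions. A job belongs to phase $h$ if $h$ is the least member of this sequence such that the jobs so far, including this one, have scale at most $2^h$. The phases depend only on the instance, and the jobs of phase $h$ have scale at most $2^h$.

Suppose that $\lambda\le2^{h^*}$, and choose $z$ with $2^{z-1}<g(h^*)\le2^z$. Then $h^*\le h_z$, so every nonempty phase equals $h_{z'}$ for some $z'\le z$. Hence
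$$\sum_{\text{nonempty phases }h}g(h)\le2^{z+1}<4g(h^*).\tag{2}$$

In phase $h$, write $F=f(h)$ and set
$$T=2^h,\qquad D=48FT,\qquad b=\lfloor\sigma/(12F)\rfloor .$$
A job is *small* if its height within the phase is at most $T$, *medium* if this height lies in $(T,D]$, and *large* otherwise. Small and medium jobs pass through two new filters, each with budget $b$. Large jobs are guests. All guests of the phase are put into new bundles of capacity $2D$. A new bundle goes to a machine of least weight among those with an unused spare slot.

*Home load.* For small jobs, take $(\tau,M,\delta)=(T,T,RT)$ with $R=2L(m/\sigma)+6F\ge8$. The right side of (1) is at most $384Fm/\sigma$. The left side is
$$(1+R)^{L(m/\sigma)+3F}\ge(m/\sigma)\,9^{3F}\ge729Fm/\sigma .$$
So Lemma 5 applies. In addition, small jobs never create a home load above $kT$. Their expected maximum home load is thus at most $\min\{k,1+13R\}\,T=O(g(h))$.

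Medium jobs have total size at most $2\sigma T$ by Lemma 3, so we may take $(\tau,M,\delta)=(D,2\sigma T/m,2D)$. The left side of (1) is at least 49 and the right side is 32. These jobs contribute at most $2T+26D=O(g(h))$. By (2), the maximum home load over the whole run has expectation $O(g(h^*))$.

*Feasibility.* Consider a class whose size in phase $h$ is $w$. If $w\le D$, it needs at most one bundle, and only if it was evicted. This accounts for at most $2b$ bundles. If $w>D$, it needs at most $1+w/D\le2w/D$ bundles. By Lemma 3, these classes together need at most $4\sigma T/D=\sigma/(12F)$ bundles, and hence at most $b$.

The phase therefore creates at most $3b\le\frac14\lfloor\sigma/F\rfloor$ bundles. At most $s/4$ spare slots are ever used, for every choice of homes.

*Guest load.* By (2), all capacities are $O(g(h^*))$. So every bundle weighs at most $p_{\max}+O(g(h^*))$. If $s\le m$, each machine receives at most one bundle and we are done.

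If $s>m$, each machine has at least $s/(2m)$ spare slots, so at least $m/2$ machines always have an unused one. The open bundles of phase $h$ weigh at most $3b\cdot2D\le24m2^h$ together. The total weight is thus always at most $P+O(m\,g(h^*))=O(m\,g(h^*))$. Consequently, a machine has weight $O(g(h^*))$ just before it receives its last bundle.

This proves the makespan bound. The profile follows from $p_{\max}\le OPT$ and $\lambda\le OPT$. $\square$

The condition on $f$ cannot be relaxed by more than a constant factor.

**Theorem 7.** *If $s<C$, every profile $f$ of a randomized algorithm satisfies $\sum_h\lfloor\sigma/(8f(h))\rfloor\le s$.*

*Proof.* Suppose not. The terms are nonnegative integers, so some indices $h_1<\dots<h_q$ with $q\le s+1\le C$ already give a sum above $s$. After the opening, send $q$ rounds. Round $a$ consists of $\sigma$ jobs of class $a$ and size $x_a=2^{h_a-1}$. Let $I_a$ be the instance that ends after round $a$. Its total size is less than $2\sigma x_a$, so its scale lies in $[x_a,2x_a]$ by Lemma 3.

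We claim that $OPT(I_a)\le4x_a$. Split every class into groups of size exactly $2x_a$, except for one last group that may be smaller. This is possible because all positive job sizes divide $2x_a$. As the scale is at most $2x_a$, we need at most $C+s=mk$ groups. Assign them round robin in nonincreasing order of size. Each machine gets at most $k$ groups, and its load is at most the average load plus the largest group (Jansen et al., 2020). The claim follows.

Let $n_a$ be the number of machines holding class $a$ after round $a$. Its distribution is the same on $I_a$ and $I_q$. The makespan on $I_a$ is at least $\sigma x_a/n_a$, so Jensen's inequality yields $\mathbb En_a\ge\sigma/(4f(h_a))$. Feasibility on $I_q$ requires $\sum_a(n_a-1)\le s$. Since $n_a\ge1$ and $\max\{0,y-1\}\ge\lfloor y/2\rfloor$ for $y\ge0$, we reach the contradiction
$$s\ge\sum_a(\mathbb En_a-1)\ge\sum_a\left\lfloor\frac\sigma{8f(h_a)}\right\rfloor>s.\qquad\square$$

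Combining Theorems 2, 6 and 7 gives the characterization, and with it the following ratios.

**Corollary 8.** *With a correct prediction, the optimal randomized competitive ratio is $\Theta(B)$. If $s<C$ and it is known that $\eta\le2^N$ for an integer $N\ge1$, the optimal ratio is*
$$\Theta\Big(B+\sigma\min\Big\{1,\frac N{s+1}\Big\}\Big).$$

*Proof.* For $-N<h\le N$, put $f(h)=\min\{\sigma+1,\,1+4N\sigma/(s+1)\}$. Elsewhere put $f(h)=\sigma+1$. The sum in Theorem 6 is an integer not exceeding $(s+1)/2$, so it is at most $s$. This gives both upper bounds, the first with $N=1$.

Conversely, a ratio $R$ satisfies $R=\Omega(B)$ by Theorem 2. In the second setting, the proof of Theorem 7 applied to these $2N$ indices also gives $2N\lfloor\sigma/(8R)\rfloor\le s$. $\square$

## 4 TOTAL SIZE PREDICTION

For the algorithm of this section, let $s\ge m$, so that $\lambda=P/m$ and $B=1$. Define
$$f_0(h)=c_0\,(|h|+2)\log^2(|h|+2),$$
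where the constant $c_0$ is chosen so that $\sum_h1/f_0(h)\le1$. The proof of Theorem 6 applies to $f_0$ with $s$ replaced by $m$, that is, using only one spare slot per machine. We call this the *basic algorithm*. Its ratio is $O(\log\eta\,(\log\log\eta)^2)$. We now use further slots to reduce its consistency to $2+\epsilon$.

**Total Size Prediction Algorithm** Let $\xi\le1/2$ be a power of two. Choose an integer $G=O(\xi^{-2}\log(1/\xi))$ with $G\ge1/\xi$ and $(1+\xi)^{\xi G/2}\ge32G/\xi$. A job is *early*, *central* or *late* if the total size so far, including this job, lies in $(0,\xi m]$, $(\xi m,2m]$ or $(2m,\infty)$, respectively. All jobs use the same random homes.

1. Early and late jobs are given to the basic algorithm.
2. Central jobs whose height among the central jobs is at most $2/G$ pass through a filter with $(\tau,M,\delta)=(2/G,2,2\xi)$ and $b=m$. The other central jobs are guests.
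3. Central guests are bundled with capacity $\gamma=\xi/(G+1)$. A new central bundle goes to a machine of least weight, counting early bundles too. It takes a spare slot not reserved for the basic algorithm.

**Theorem 9.** *For every $\epsilon\in(0,1]$ there is $r=O(\epsilon^{-4})$ such that, for $s\ge rm$, a randomized algorithm with a total size prediction has competitive ratio at most $2+\epsilon$ if $\eta\le2$, and $O(\log\eta\,(\log\log\eta)^2)$ for every $\eta$.*

*Proof.* Put $\zeta=\xi f_0(\log\xi)$, so that $\xi\le\zeta=O(\xi\log^2(1/\xi))$. The early jobs have scale at most $\xi$. By the proof of Theorem 6, their expected maximum home load and their bundle capacities are $O(\zeta)$. Each machine has at most one early bundle, so the early bundles have total weight $O(\zeta m)$.

Let $P'\le\min\{P,2m\}$ be the total size of the central jobs, and let $V$ be the part that enters their filter. Both quantities are deterministic. The choice of $G$ ensures the conditions of Lemma 5. Hence the central jobs create an expected maximum home load of at most $V/m+26\xi$.

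At most $Gm$ classes exceed height $2/G$, and at most $m$ classes are evicted. The central guests thus belong to at most $(G+1)m$ classes and have total size at most $P'-V+2m/G$. Their bundles weigh at most $P'-V+3\xi m$ together. Therefore, a machine chosen for a central bundle has weight at most
$$(P'-V)/m+O(\zeta)=O(1).$$
Each central bundle weighs more than $\gamma/2$, so $r=O(1/\gamma)=O(\xi^{-3}\log(1/\xi))$ spare slots per machine always suffice.

A machine without central bundles has weight at most $p_{\max}+O(\zeta)$ before the late jobs arrive. For any other machine, consider its last central bundle. In both cases, the guest load from early and central jobs is at most $(P'-V)/m+p_{\max}+O(\zeta)$. Adding the home loads, these jobs have expected makespan at most
$$P/m+p_{\max}+O(\zeta)\le2\,OPT+O(\zeta).\tag{3}$$

If $\eta\le2$, there are no late jobs and $OPT\ge1/2$. A suitable $\xi=\Theta(\epsilon/\log^2(2/\epsilon))$ then gives the ratio $2+\epsilon$, with $r=O(\epsilon^{-4})$.

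In general, let $2^{h-1}\le\lambda\le2^h$. Early and late jobs contribute $O(f_0(h))\,OPT$ by Theorem 6. Central jobs exist only if $2^h>\xi$. In that case $\zeta=O(2^hf_0(h))$, because $2^hf_0(h)$ is increasing up to a constant factor. By (3), the central jobs also contribute $O(f_0(h))\,OPT$. $\square$

The constant 2 cannot be improved, even with many more spare slots.

**Theorem 10.** *If $m,k\to\infty$ and $s=o(mk)$, every randomized algorithm has competitive ratio at least $2-o(1)$, even with a correct prediction.*

*Proof.* Let $q=\lceil\sqrt{m(s+1)/k}\,\rceil$, so that $s=o(qk)$ and $qk=o(C)$. Choose a uniformly random set $Z$ of $qk$ classes. After the opening, send a job of size $1/k$ for each class outside $Z$. Then send a unit job for each of $q$ classes in $Z$. The scale does not depend on $Z$. Placing $Z$ on $q$ machines, with one unit job each, and the other classes on the remaining machines shows that $OPT=1$.

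Fix the random bits of the algorithm. Let $Y_i$ be the number of classes of $Z$ on machine $i$ after the opening. If two unit jobs share a machine, the makespan is at least 2.

Otherwise the unit jobs lie on a set $Q$ of $q$ machines. These machines hold at least $qk-s$ classes after the opening, and at most $s$ classes use a second machine. So $Q$ receives at least $qk-2s-\sum_{i\in Q}Y_i$ jobs of size $1/k$. By the Cauchy–Schwarz inequality, the makespan is in both cases at least
$$2-\frac{2s}{qk}-\frac1{qk}\Big(q\sum_{i=1}^mY_i^2\Big)^{1/2}.$$
Given that a class is in $Z$, each of the fewer than $k$ other classes on its machine is in $Z$ with probability at most $qk/C$. Hence $\mathbb E\sum_iY_i^2\le qk(1+qk^2/C)$. By Jensen's inequality, the expected makespan is at least
$$2-\frac{2s}{qk}-\sqrt{\frac1k+\frac{qk}C}=2-o(1).\qquad\square$$

**Corollary 11.** *For any fixed number $r\ge1$ of spare slots per machine, neither a consistency below 2 nor a ratio $O_r(\log\eta\log\log\eta)$ can be guaranteed for all $m$ and $k$.*

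*Proof.* The first claim follows from Theorem 10. For the second, take $s=rm$ and $k>2r$ in Theorem 7 and let $m\to\infty$. A profile independent of $m$ must satisfy $\sum_h1/f(h)\le8r$, but $\sum_{h\ge2}1/(h\log h)$ diverges. $\square$

Guyot & Lassota (2025) suggest dropping the knowledge of $C$ in exchange for violating the slot limit. An additive violation is enough.

**Corollary 12.** *Suppose that $C$ is unknown and only the total size is predicted. Against an optimum with $k$ slots per machine, $k+1$ slots suffice for the ratio $O(\log\eta\,(\log\log\eta)^2)$, and $k+O(\epsilon^{-4})$ slots suffice for both guarantees of Theorem 9.*

*Proof.* Reserve $mk$ home slots and treat missing classes as empty. The analysis uses only the bounds $P/m\le OPT$ and $p_{\max}\le OPT$, which remain valid. $\square$

## 5 CONCLUSION AND FUTURE WORK

Spare class slots can take the place of class size predictions. With randomization and constantly many spare slots per machine, the sum of the predicted sizes already gives consistency $2+\epsilon$, and the ratio grows almost logarithmically in the error. For $s<C$, a balls-into-bins term and one summation condition describe all achievable profiles up to a constant factor.

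We have not optimized the number of slots in Theorem 9, and the best constant for exactly one spare slot per machine remains open. Our algorithms also draw a full random permutation of the classes. It would be useful to know how few random bits suffice.
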